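\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sat}{\operatorname{sat}}
\allowdisplaybreaks
\title{\LARGE\bf Exact Tolerance of Disturbance Based Unified Control to Errors in Turbine Time Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disturbance based unified control estimates the power imbalance at each generator with a model of its turbine and governor. This paper determines how wrong these models may be if the control, with its control limits, is to converge on every network. Line flows are linearized, and all other parameters used by the controller are exact. For every class of stable linear turbines and models with unit static gain that is invariant under a change of time scale, we prove a necessary and sufficient condition. It is a pointwise bound on a fractional derivative of the model error. When it fails, we construct a network with controllable loads that has an attracting periodic orbit. For the usual second order model, the time constants may be wrong by a factor of $1.25$ but not by a factor of $1.26$, although a factor of $7$ is admissible without control limits. For $\nu$ lags in series, the tolerated relative error is asymptotic to $\sqrt{2\pi/e}\,/(\nu\ln\nu)$.
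\end{abstract}

\section{INTRODUCTION}
After a disturbance, a power system has to recover its nominal frequency, relieve overloaded lines and restore scheduled exchanges between areas. Unified control \cite{ZMLB}, \cite{MZL} performs these tasks with one distributed primal-dual algorithm. Buses are meant to join it without retuning of the others, so its convergence should not depend on the network.

Turbine dynamics are an obstacle to this aim. It was shown in \cite{KCBL} that a second order turbine and governor can destabilize unified control. The remedy proposed there is to run a model of each turbine inside the controller and subtract its output. In a simulation of the New England system, this still worked with time constants wrong by a factor of two. Khamisov, Bialek and Dymarsky \cite{KBD} developed a disturbance based scheme of this type which also handles control limits and infeasible cases; see also \cite{K}. Their Lemma 4.7 asserts convergence with no condition on the model time constants, and they name higher order generator models as future work. For other distributed controllers, sufficient conditions have been obtained from dissipativity \cite{KMDL} and from time scale separation \cite{SP}. To our knowledge, the model error that the scheme of \cite{KBD} tolerates has not been determined.

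This paper determines it for every uncertainty class that is invariant under a change of time scale, such as the class in which all time constants are known up to a factor $r$. One scalar inequality decides between global convergence on all networks and an attracting oscillation on some network (Theorem \ref{main}). For the turbine and governor of \cite{KBD}, the critical factor lies between $1.25$ and $1.26$. Thus Lemma 4.7 of \cite{KBD} is false as stated, becomes true for errors up to $25\%$, and cannot be extended to $26\%$. The cause is the control limits, since without them a factor of $7$ is admissible. We also find the sharp asymptotics of the tolerance for turbines of high order. The negative results concern the worst case: the networks we construct are complete graphs with controllable loads, and their generators may have very different time constants.

The convergence proof uses the multiplier idea of O'Shea, Zames and Falb \cite{ZF}, \cite{CTH}, in the form of convexity inequalities between two instants, as in \cite{VL}. In discrete time, periodic counterexamples were built from limitations of multipliers in \cite{SC}. The multiplier test is exact for a lifted loop with vector nonlinearities \cite{KS}, but it is not necessary for a single scalar loop \cite{Kh}. We borrow from \cite{SC}, \cite{KS} the idea of turning the absence of a multiplier into a trajectory. Here the trajectory must be produced by scalar control limits and a graph Laplacian, and we make it attracting. In addition, scale invariance reduces the multipliers to a family with one parameter, which makes the tolerance computable.

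Section \ref{model} describes the system. Section \ref{idea} explains the idea of the criterion, and Section \ref{crit} states and proves it. Tolerances are computed in Section \ref{num}, and Section \ref{conc} concludes.

\section{The Power System Model}\label{model}
\subsection{Notations}
The imaginary unit is $\jj$, the vector of ones is $\one$, and $x_+=\max\{x,0\}$. Convolution on $\R$ is denoted by $*$. For a function $f$ we write
\[
\nabla_hf(t)=f(t+h)-f(t),\qquad \Delta_hf(t)=f(t+h)+f(t-h)-2f(t).
\]
We put $\varrho(h)=h^2/(1+h^2)$. A \emph{response} is a real, rational, strictly proper, stable transfer function $G$ with $G(0)=1$. It is realized by a stable linear system with arbitrary initial state. Its impulse response $g$ is extended by zero to $t<0$.

\subsection{Model description}
The network is a connected graph on $n$ buses, divided into generators $\mathcal G$ and loads $\mathcal L$. Its incidence matrix is $C$ and its Laplacian is $L=CBC^T$. As in \cite{KBD}, the frequency deviations $\omega$ and line flows $p$ satisfy
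\begin{equation}\label{phys}
\begin{aligned}
M\dot\omega_{\mathcal G}&=-D_{\mathcal G}\omega_{\mathcal G}-C_{\mathcal G}p+p^M+p^D_{\mathcal G},\\
0&=-D_{\mathcal L}\omega_{\mathcal L}-C_{\mathcal L}p+p^C_{\mathcal L}+p^D_{\mathcal L},\\
\dot p&=BC^T\omega.
\end{aligned}
\end{equation}
Here $M,D,B$ are positive diagonal matrices, $p^D$ is a constant disturbance and $p^C$ is the control. Generator $i$ produces $p^M_i=G_i(s)p^C_i$, while the controller computes $\tilde p^M_i=\tilde G_i(s)p^C_i$. Both $G_i$ and $\tilde G_i$ are responses.

The control of \cite{KBD} is
\begin{equation}\label{cnt}
\begin{aligned}
\dot\eta&=-Lu-CB(\overline\mu-\underline\mu+S^T\phi), & p^C_i&=\sat_i(u_i),\\
\dot u&=\Gamma(L\eta-p^C-q), & \dot\phi&=\Gamma(SBC^T\eta-\psi),\\
\dot{\overline\mu}&=\Gamma(BC^T\eta-\overline p), & \dot{\underline\mu}&=\Gamma(\underline p-BC^T\eta).
\end{aligned}
\end{equation}
Its elements are the following.
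\begin{itemize}
\item $\sat_i(u_i)$ is the projection of $u_i/w_i$ on the control limits $[\underline p^C_i,\overline p^C_i]\ni0$. The costs $w_i>0$ form the diagonal matrix $W$.
\item $\underline p,\overline p$ are the line limits, and $Sp=\psi$ are the inter-area constraints.
\item Each component of $v=(u,\overline\mu,\underline\mu,\phi)$ is confined to a compact interval, whose ends we call caps. The operator $\Gamma$ sets a derivative to zero if it points out of this interval. The intervals of $u_i$ and $\phi_k$ contain $0$ in their interior, and the others have lower end $0$.
\item $q$ is the estimate of $p^D$ obtained from (\ref{phys}) with $\tilde p^M$ in place of $p^M$. Measurements and $M,D,B$ are exact. Hence $q_{\mathcal G}=p^D_{\mathcal G}+p^M-\tilde p^M$ and $q_{\mathcal L}=p^D_{\mathcal L}$.
\end{itemize}

Put $H_i=1+G_i-\tilde G_i$ and $d_i=g_i-\tilde g_i$ at generators, and $H_i=1$, $d_i=0$ at loads. Note that $\int d_i=0$. With $x=(\eta,v)$, system (\ref{cnt}) takes the form
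\begin{equation}\label{inc}
\dot x=Jx-b-Ey-\nn,\qquad y_i=H_i(s)p^C_i.
\end{equation}
Here $Jx=(-A^Tv,A\eta)$, where $A$ is the stack of $L$, $BC^T$, $-BC^T$ and $SBC^T$. Further, $b=(0,b_v)$ with $b_v=(p^D,\overline p,-\underline p,\psi)$, and $E$ places $y$ in the rows of $u$. The vector $\nn(t)$ belongs to the normal cone at $x(t)$ of $\R^n\times\mathcal K$, where $\mathcal K$ is the box defined by the caps. Together with the turbine and model states, (\ref{inc}) is a projected system with a Lipschitz vector field, so it has unique global solutions \cite{Br}. It does not involve $\omega$ or $p$, and the equilibrium values of $x$ do not depend on the responses.

\subsection{Control aims}
Let $\F$ be a set of pairs of responses. An \emph{$\F$-network} is any system of the above form with $(G_i,\tilde G_i)\in\F$ for every generator. We call $\F$ \emph{tolerated} if $p^C(t)$ converges to its equilibrium value on every $\F$-network, from every initial state. We call $\F$ \emph{scale invariant} if with $(G(s),\tilde G(s))$ it contains $(G(Ts),\tilde G(Ts))$ for all $T>0$.

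The main example is the set $\F_\nu(r)$ of pairs
\[
G=\prod_{l=1}^\nu\frac1{1+T_ls},\qquad \tilde G=\prod_{l=1}^\nu\frac1{1+\tilde T_ls},\qquad T_l>0,\quad \frac1r\le\frac{\tilde T_l}{T_l}\le r.
\]
The \emph{tolerance} $r_\nu$ is the supremum of those $r$ for which $\F_\nu(r)$ is tolerated. The model of \cite{KBD} is the case $\nu=2$. We will use Feynman's identity
\begin{equation}\label{fey}
\prod_{l=1}^\nu(1+T_ls)^{-1}=\mathbb E\,(1+T_\theta s)^{-\nu},\qquad T_\theta=\sum_l\theta_lT_l,
\end{equation}
where $\theta$ is uniform on the probability simplex. In $\F_\nu(r)$ we have $1/r\le\tilde T_\theta/T_\theta\le r$ for every $\theta$.

\section{Idea of the criterion}\label{idea}
\subsection{Model error with no control limits}
The first lemma holds with or without control limits.

\begin{lem}\label{bdd}
System (\ref{inc}) has an equilibrium $x^*$. Every solution is bounded and Lipschitz on $[0,\infty)$.
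\end{lem}
\begin{proof}
Let $\Phi_i$ be a primitive of $\sat_i$. Minimize the convex function $\sum_i\Phi_i(u_i)+b_v^Tv$ over the nonempty polytope $\{v\in\mathcal K:A^Tv=0\}$. The KKT conditions are the equilibrium equations, with $\eta^*$ as the multiplier of the equality constraint.

Along a solution, $v$, $y$ and $\dot\eta$ are bounded, and $\one^T\eta$ is constant. Let $\nn_u$ be the part of $\nn$ in the rows of $u$. The position of $0$ in $\mathcal K$ gives $x^T\nn\ge\kappa|\nn_u|$ for some $\kappa>0$. The equation for $u$ gives $\int_t^{t+1}\nn_u=L\eta(t)+O(1)$. Since $J$ is skew,
\[
\tfrac12|x(t+1)|^2\le\tfrac12|x(t)|^2+O(1)-\kappa|L\eta(t)|.
\]
As $|L\eta|$ is large whenever $|x|$ is large, $x$ is bounded. Then $\dot x$ is bounded by (\ref{cnt}).
\end{proof}

Let $p^*_i=\sat_i(u^*_i)$. Monotonicity of the normal cone and of $\sat_i$ gives
\begin{gather}
\frac{d}{dt}\,\tfrac12|x-x^*|^2\le-(u-u^*)^T(y-p^*),\label{lyap}\\
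(u-u^*)^T(p^C-p^*)\ge(p^C-p^*)^TW(p^C-p^*).\label{coco}
\end{gather}
In particular, $p^*$ is the same in all equilibria.

\begin{lem}\label{lin}
If the control limits are infinite, then $p^C(t)\to p^*$ on every $\F_2(7)$-network.
\end{lem}
\begin{proof}
We have $\re(1+\jj\Omega T)^{-2}=k(\Omega^2T^2)$, where $k(a)=(1-a)/(1+a)^2\ge-1/8$. We claim that $1+k(a)-k(\tilde a)>0$ when $\tilde a\ge a/49\ge0$. This is clear for $\tilde a\ge1$. Otherwise $k(\tilde a)\le k(a/49)$, and it suffices that
\[
a^4+148a^3+198a^2-2156a+2401>0.
\]
This polynomial is convex for $a\ge0$, and its tangent at $a=1.8$ is $1.7152+18.688a$. The claim follows.

By (\ref{fey}) and $H_i(\infty)=1$, we get $\inf_\Omega\re H_i(\jj\Omega)>0$. Now $u-u^*=W(p^C-p^*)$. Integrate (\ref{lyap}) over $[0,\tau]$ and apply Parseval's identity to $p^C-p^*$ cut off at $\tau$. The initial turbine and model states contribute $O(1)$. So $p^C-p^*$ is square integrable, and being Lipschitz it tends to zero.
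\end{proof}

\subsection{Model error with control limits}
In (\ref{lyap}) the estimation error is multiplied by $u-u^*$. The proof of Lemma 4.6 of \cite{KBD} multiplies it by $p^C-p^*$ instead. When a limit is active, $u_i-u_i^*$ can be much larger than $p^C_i-p^*_i$, and that argument fails.

We compare a solution with its own shifts by $h$, and add the comparisons with weight $h^{-1-\alpha}$. For $0<\alpha<2$ and $t\ne0$, define
\[
\Lambda^\alpha g(t)=\int_0^\infty\frac{\Delta_hg(t)}{h^{1+\alpha}}\,dh,\qquad F^\alpha_G(t)=|t|^{1+\alpha}\Lambda^\alpha g(t).
\]
Up to a negative constant, $\Lambda^\alpha$ is the Fourier multiplier $|\Omega|^\alpha$. Replacing $G(s)$ by $G(Ts)$ replaces $F^\alpha_G(t)$ by $F^\alpha_G(t/T)$. The contribution of one bus to one comparison will have the form
\[
\T_df(h)=f(h)+f(-h)+\int_\R d(s)\,\Delta_hf(s)\,ds,\qquad f\ge0.
\]

\begin{lem}\label{ker}
The function $F^\alpha_G$ is bounded and continuous on $\R\setminus\{0\}$. It tends to $0$ as $t\to0$ and to $1$ as $|t|\to\infty$. If $d=g-\tilde g$ and $f$ is measurable with $|f|=O(\varrho)$, then
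\begin{equation}\label{id}
\int_0^\infty\frac{\T_df(h)}{h^{1+\alpha}}\,dh=\int_\R\frac{f(t)}{|t|^{1+\alpha}}\Big(1+F^\alpha_G(t)-F^\alpha_{\tilde G}(t)\Big)dt.
\end{equation}
\end{lem}
\begin{proof}
On $(0,\infty)$, the function $g$ and its derivatives are bounded and decay exponentially. This gives continuity. Splitting the integral at $h=|t|/2$ gives, for some $\gamma>0$,
\[
\Lambda^\alpha g(t)=\int_{|s-t|>|t|/2}\frac{g(s)\,ds}{|s-t|^{1+\alpha}}+O\big(|t|^{-\alpha}e^{-\gamma|t|}\big).
\]
The integral is $O(\min\{|t|^{-\alpha},|t|^{-1-\alpha}\})$. After multiplication by $|t|^{1+\alpha}$, it tends to $\int g=1$ at infinity by dominated convergence. The same splitting gives $\int_0^\infty|\Delta_hg(t)|h^{-1-\alpha}dh=O(|t|^{-1-\alpha})$. Thus (\ref{id}) follows from $\int d\,\Delta_hf=\int f\,\Delta_hd$ and Fubini's theorem.
\end{proof}

\section{Criterion}\label{crit}
The criterion asks that the weight on the right of (\ref{id}) be nonnegative:
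\begin{equation}\label{cond}
F^\alpha_{\tilde G}(t)-F^\alpha_G(t)\le1\qquad\text{for all }t\ne0\text{ and all }(G,\tilde G)\in\F.
\end{equation}

\begin{theorem}\label{main}
Let $\F$ be a set of pairs of responses.
\begin{enumerate}
\item[(a)] If (\ref{cond}) holds for some $\alpha\in(0,2)$, then $\F$ is tolerated. Moreover, $\omega(t)\to0$ whenever the equilibrium balances power, that is, $\one^T(p^*+p^D)=0$.
\item[(b)] Let $\F$ be scale invariant, and let (\ref{cond}) fail for every $\alpha\in(0,2)$. Then there is an $\F$-network, with controllable loads and feasible constraints, on which the controller approaches a periodic orbit from a nonempty open set of initial states. For these states $p^C(t)$ does not converge and $\omega(t)$ does not tend to zero. The line limits and caps may be arbitrarily wide.
\end{enumerate}
In particular, a scale invariant $\F$ is tolerated if and only if (\ref{cond}) holds for some $\alpha\in(0,2)$.
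\end{theorem}

\subsection{Stability proof}
\begin{lem}\label{energy}
Under (\ref{cond}), for each solution on an $\F$-network there is $h_0>0$ such that
\[
\int_0^{h_0}\!\!\int_0^\infty|\nabla_hp^C(t)|^2\,dt\,dh<\infty.
\]
\end{lem}
\begin{proof}
Fix $\tau>0$. Let $\hat x$ equal $x$ on $[0,\tau]$, equal $x^*$ outside $(-1,\tau+1)$, and be affine on the two remaining unit intervals. Let $\hat\nn$ be $\nn$, its equilibrium value, and $0$ on these three sets respectively. Then $\hat\nn(t)$ lies in the normal cone at $\hat x(t)$. Put $\hat p_i=\sat_i(\hat u_i)$ and $\hat y_i=\hat p_i+d_i*\hat p_i$, and define the residual $e$ by
\[
\dot{\hat x}=J\hat x-b-E\hat y-\hat\nn+e.
\]
The residual vanishes for $t<-1$. On the two unit intervals it is bounded and Lipschitz. On $(0,\tau)$ and on $(\tau+1,\infty)$ it is a free motion of the stable turbines and models from a bounded state. By Lemma \ref{bdd}, all these bounds are independent of $\tau$. So the $L^1$ norm and the total variation of $e$ are $O(1)$. Consequently $\|\nabla_he\|_1$ and $\|\nabla_h\hat x\|_\infty$ are both $O(\min\{1,h\})$.

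The function $\nabla_h\hat x$ has compact support, so $\int(\nabla_h\hat x)^T\nabla_h\dot{\hat x}=0$. Skewness of $J$ and monotonicity of the normal cone give
\begin{equation}\label{shift}
\int_\R(\nabla_h\hat u)^T\nabla_h\hat y\,dt\le\int_\R(\nabla_h\hat x)^T\nabla_he\,dt\le K\varrho(h),
\end{equation}
with $K$ independent of $h$ and $\tau$.

Consider the Bregman divergence
\[
\mathcal B_i(t,s)=\Phi_i(\hat u_i(t))-\Phi_i(\hat u_i(s))-\hat p_i(s)\big(\hat u_i(t)-\hat u_i(s)\big).
\]
Since $\sat_i$ is nondecreasing with slope at most $1/w_i$,
\begin{equation}\label{breg}
\frac{w_i}2\big(\hat p_i(t)-\hat p_i(s)\big)^2\le\mathcal B_i(t,s)\le\frac1{2w_i}\big(\hat u_i(t)-\hat u_i(s)\big)^2.
\end{equation}
Hence $f_i(h)=\int_\R\mathcal B_i(t+h,t)\,dt$ is nonnegative, and it is $O(\varrho(h))$ for fixed $\tau$. Direct expansion shows that
\begin{multline*}
\nabla_h\hat u_i(t)\,\nabla_h\hat p_i(t-s)=\mathcal B_i(t+h,t-s)+\mathcal B_i(t,t+h-s)\\
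-\mathcal B_i(t+h,t+h-s)-\mathcal B_i(t,t-s).
\end{multline*}
The integral of this over $t$ is $\Delta_hf_i(s)$. Therefore the left side of (\ref{shift}) equals $\sum_i\T_{d_i}f_i(h)$.

Integrate (\ref{shift}) against $h^{-1-\alpha}dh$ and use (\ref{id}). The resulting weights $1+F^\alpha_{G_i}-F^\alpha_{\tilde G_i}$, equal to $1$ at loads, are nonnegative. By Lemma \ref{ker} they exceed $1/2$ on some interval $(0,h_0]$. So $\sum_i\int_0^{h_0}f_i$ is bounded independently of $\tau$. Apply (\ref{breg}) and let $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $t_k\to\infty$. By Lemma \ref{bdd}, a subsequence of $x(t_k+\cdot)$ converges locally uniformly to a bounded function on $\R$. By Lemma \ref{energy}, the corresponding limit of $p^C(t_k+\cdot)$ is a constant $p^\infty$. Since $\int d_i=0$, the limit of $y(t_k+\cdot)$ is also $p^\infty$. Integrate (\ref{lyap}) over $[t_k,t_k+\tau]$, pass to the limit and use (\ref{coco}). This bounds $\tau(p^\infty-p^*)^TW(p^\infty-p^*)$ independently of $\tau$. So $p^\infty=p^*$, and $p^C(t)\to p^*$.

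If $\one^T(p^*+p^D)=0$, then (\ref{phys}) with the limiting input has an equilibrium $\omega=0$, $p=p^\circ$, with $p^\circ\in p(0)+\operatorname{range}(BC^T)$. The function $\omega_{\mathcal G}^TM\omega_{\mathcal G}+(p-p^\circ)^TB^{-1}(p-p^\circ)$ has derivative $-2\omega^TD\omega$. By LaSalle's principle, this linear system is asymptotically stable on that invariant affine space. Its actual input converges, so $\omega\to0$.
\end{proof}

\subsection{Instability proof}
Throughout this subsection, $\F$ satisfies the assumptions of (b). We first combine the failures of (\ref{cond}) for different $\alpha$ into one finite object.

\begin{lem}\label{dual}
There are finitely many pairs $(G_i,\tilde G_i)\in\F$, $i=1,\dots,n_g$, and nonnegative $f_i\in C_c^\infty(\R\setminus\{0\})$, such that $\sum_i\T_{d_i}f_i\le-\varrho$.
\end{lem}
\begin{proof}
Consider the Banach space of functions $\Psi$ on $(0,\infty)$ for which $\Psi/\varrho$ extends continuously to $[0,\infty]$, with norm $\sup|\Psi/\varrho|$. It contains every $\T_df$ with $d$ and $f$ as in the statement, and
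\begin{equation}\label{ends}
\lim_{h\to0}h^{-2}\T_df(h)=\int d\,f'',\qquad \T_df(\infty)=-2\int d\,f.
\end{equation}
Let $\mathcal C$ be the convex cone generated by these functions. The dilations $U_\lambda\Psi(h)=\Psi(\lambda h)$ form a strongly continuous group of positive operators. They preserve $\mathcal C$, because $\F$ is scale invariant.

Suppose that the lemma is false. Then $\mathcal C$ does not meet the open cone $\{\max\Psi/\varrho<0\}$. By the Hahn--Banach theorem, there is a positive functional $\ell$ with $\ell(\varrho)=1$ that is nonnegative on $\mathcal C$. The set of such functionals is convex and weak-$*$ compact, and the maps $\ell\mapsto\ell\circ U_\lambda/\ell(U_\lambda\varrho)$ act continuously on it. The Schauder--Tychonoff theorem gives a fixed point $\ell_k$ for $\lambda=\exp(2^{-k})$. A cluster point $\ell$ of the $\ell_k$ is fixed for a dense set of $\lambda$, hence for all $\lambda$. The factor $\ell(U_\lambda\varrho)$ is then continuous and multiplicative, so $\ell\circ U_\lambda=\lambda^\alpha\ell$ for some real $\alpha$.

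By the Riesz theorem, there is a unique decomposition
\[
\ell(\Psi)=a_0\lim_{h\to0}h^{-2}\Psi(h)+a_\infty\Psi(\infty)+\int_{(0,\infty)}\Psi\,d\sigma,
\]
with $a_0,a_\infty,\sigma\ge0$ and $\int\varrho\,d\sigma<\infty$. Each of the three parts must scale by $\lambda^\alpha$. If $a_0>0$ then $\alpha=2$, and if $a_\infty>0$ then $\alpha=0$. If $\sigma\ne0$, then $\sigma$ is a multiple of $h^{-1-\alpha}dh$ and $0<\alpha<2$. So exactly one part is nonzero.

In the third case, (\ref{id}) gives (\ref{cond}). In the first case, (\ref{ends}) shows that each $d$ is convex on $(0,\infty)$, so $d\ge0$ because $d$ decays. In the second case it shows that $d\le0$. Since $\int d=0$, in these two cases every $d$ vanishes, and (\ref{cond}) holds again. This contradicts the assumption.
\end{proof}

Given $\Omega>0$, let $P=2\pi/\Omega$. Call a smooth $P$-periodic function $R$ \emph{peaked} if it attains its maximum exactly on $P\mathbb Z$ and $R''(0)<0$. Among functions with $R'(0)=0$, this property is open in the $C^2$ norm. Call $c\in\mathbb C^N$ peaked if $\re\sum_{k=1}^Nc_ke^{\jj k\Omega t}$ is peaked. Such vectors form an open subset of the real hyperplane $\mathcal H=\{c:\sum_kk\im c_k=0\}$.

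\begin{lem}\label{wave}
There are $\Omega$, $N$ and peaked vectors $c^0,\dots,c^{n_g}\in\mathbb C^N$ such that
\begin{equation}\label{bal0}
c^0_k+\sum_{i=1}^{n_g}\re\big(\overline{c^i_k}\,H_i(\jj k\Omega)\big)=0,\qquad k=1,\dots,N.
\end{equation}
\end{lem}
\begin{proof}
To functions $R_1,\dots,R_{n_g}$ associate the even function
\[
R_0(h)=-\frac12\sum_i\Big[R_i(h)+R_i(-h)+\int d_i(s)\big(R_i(s+h)+R_i(s-h)\big)ds\Big].
\]
For $R_i=-f_i$, Lemma \ref{dual} gives $R_0(h)-R_0(0)\le-\varrho(h)/2$. Also, $R_0$ and its derivatives decay exponentially. Replace each $R_i$ by $\sum_{l\in\mathbb Z}R_i(\cdot+lP)$. Then $R_0$ is replaced by its own periodization, which is peaked for large $P$.

The function $R_0$ stays peaked under $C^2$-small changes of the $R_i$ and under addition of constants. Add a small positive multiple of $\cos\Omega t$ to each $R_i$, $i\ge1$, which makes it peaked. Remove its mean and truncate its Fourier series at a large order $N$. Finally, add a small multiple of $\sin\Omega t$ to restore $R_i'(0)=0$. The coefficient vectors of the resulting functions satisfy (\ref{bal0}).
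\end{proof}

The next lemma supplies a network in which these waveforms are free oscillations of the controller.

\begin{lem}\label{net}
Let $\mathcal A$ be a finite set of buses, $i_0\in\mathcal A$ and $\delta_0>0$. Let $a_{ik}\in\mathbb C$ be given for $i\in\mathcal A$, $1\le k\le N$. There is a complete graph with positive weights, on $\mathcal A$ and $3N$ further buses, whose Laplacian $L_0$ has the following properties.
\begin{enumerate}
\item For $1\le k\le N$, the number $k\Omega$ is a double eigenvalue. Its eigenspace has a complex basis $z_k,\overline{z_k}$ with $|z_{k,i}-a_{ik}|<\delta_0$ for $i\in\mathcal A$.
\item The other nonzero eigenvalues are simple and lie in $\Omega\mathbb Q\cap(0,\Omega/2)$. Their eigenvectors do not vanish at $i_0$.
\end{enumerate}
\end{lem}
\begin{proof}
Arrange the new buses in $N$ triangles, and give the edges of triangle $k$ weight $k\Omega/3$. Let $L'$ be the Laplacian of this graph, with the buses of $\mathcal A$ isolated. Its eigenvalue $k\Omega$ has eigenvectors $e_k,\overline{e_k}$, where $e_k$ consists of the three cube roots of unity on triangle $k$.

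Let $L''$ be a Laplacian with positive weights on all pairs of buses. Every complex number is a combination of the cube roots of unity with positive coefficients. We can therefore arrange that $(L''e_k)_i=k\Omega a_{ik}$ for $i\in\mathcal A$.

For small $\sigma>0$, put $L_\sigma=L'+\sigma L''$. Let $Q_k(\sigma)$ be the spectral projection for its two eigenvalues near $k\Omega$; it is analytic in $\sigma$. Define
\[
L_0=L_\sigma-\sum_k(L_\sigma-k\Omega)Q_k(\sigma),\qquad z_k=\sigma^{-1}Q_k(\sigma)e_k.
\]
The $k$-th correction equals $\sigma Q_k(0)L''Q_k(0)+O(\sigma^2)$, and its leading term is supported on triangle $k$. Hence $L_0$ is symmetric with negative off-diagonal entries, and $L_0\one=0$. For $i\in\mathcal A$, row $i$ of $L_0z_k=k\Omega z_k$ gives $z_{k,i}=a_{ik}+O(\sigma)$. This proves the first property.

Let $\mathcal E$ be the orthogonal complement of $\one$ and of the $N$ eigenplanes. The eigenvalues on $\mathcal E$ are positive and $O(\sigma)$. The projection of the coordinate vector of $i_0$ on $\mathcal E$ has squared norm $1-1/n+o(1)>0$. An arbitrarily small change of the eigenvalues and of the orthonormal eigenbasis within $\mathcal E$ now gives the second property, and it keeps the weights positive.
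\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
In the orbit that we construct, each controllable bus rests at its lower limit, except for one short pulse near each maximum of $u_i$.

\emph{Step 1: the buses.} Each bus $i\in\mathcal A$ receives a peaked vector $c^i$ and a time $t_i$. The generators $1,\dots,n_g$ have the pairs and vectors of Lemmas \ref{dual} and \ref{wave}, and $t_i=0$. Choose a basis of $\mathcal H$ so short that $c^0\pm e$ is peaked for each basis vector $e$. Include in $\mathcal A$ one load for every combination of a vector $c^0\pm e$ and a time $lP/(4N+1)$, $0\le l\le4N$.

Apply Lemma \ref{net} with $a_{ik}=c^i_ke^{-\jj k\Omega t_i}$, with $i_0$ one of these loads, and with $\delta_0$ small enough for Steps 2 and 3. The $3N$ further buses are loads with $\underline p^C_i=\overline p^C_i=p^D_i=0$. Below, ``load'' means a load in $\mathcal A$.

We work in the real space $\mathcal X=\{z\in\mathbb C^n:\one^T\im z=0\}$ with scalar product $\langle z,z'\rangle=\re\overline z^Tz'$. Some multiple $\Theta$ of $P$ satisfies $e^{\jj L_0\Theta}=I$. Put
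\[
u^z(t)=\re\big(e^{\jj L_0t}z\big),\qquad z^\circ=\sum_kz_k-\beta\one,\qquad u^\circ=u^{z^\circ},
\]
with $\beta$ so large that $u^\circ<0$. For $i\in\mathcal A$, the function $u_i^\circ$ has one global maximum per period $P$. This maximum is nondegenerate and occurs at a time $t_i'$ close to $t_i$. Let $\Sigma\subset\mathcal X$ be the orthogonal complement of $\jj L_0z^\circ$.

\emph{Step 2: the load peaks detect every direction in $\Sigma$.} We claim that
\begin{equation}\label{obs}
u^\zeta_i(t_i'+lP)=0\ \text{ for all loads $i$ and all }l\in\mathbb Z\quad\Longrightarrow\quad\zeta\in\R\,\jj L_0z^\circ.
\end{equation}
For the eigenvalues $\lambda\in(0,\Omega/2)$, the numbers $e^{\pm\jj\lambda P}$ are distinct and differ from $1$. So their contributions to these sequences vanish separately, and bus $i_0$ shows that $\zeta$ has no such component. Thus $\zeta=\gamma\one+\sum_k(A_kz_k+A_k'\overline{z_k})$ with $\gamma$ real.

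In the limit $\delta_0\to0$, the remaining equations read
\[
\gamma+\re\sum_k\big(A_kc^i_k+A'_k\overline{c^i_k}\,e^{2\jj k\Omega t_i}\big)=0.
\]
For fixed $c^i$, this is a trigonometric polynomial in $t_i$ of degree at most $2N$ with $4N+1$ zeros, so it vanishes identically. The vectors $c^i$ affinely span $\mathcal H$. Hence $A'=0$, $\gamma=0$, and $A$ lies in the one-dimensional annihilator of $\mathcal H$. For small $\delta_0$ the solution space therefore has dimension at most one. It contains $\jj L_0z^\circ$, because $\dot u_i^\circ(t_i')=0$. This proves (\ref{obs}).

\emph{Step 3: the parameters.} For $i\in\mathcal A$, let $\vartheta_i=\max u_i^\circ-\delta_i$, where $\delta_i=\delta_{\mathcal G}>0$ at generators and $\delta_i=\delta_{\mathcal L}>0$ at loads. Choose $\kappa_i$ so that the pulse $\kappa_i(u^\circ_i-\vartheta_i)_+$ has mean $1$. Its Fourier coefficients $\pi_{ik}$ tend to $e^{-\jj k\Omega t_i'}$ as $\delta_i\to0$. Consider the linear equations
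\begin{equation}\label{bal}
\sum_{i\in\mathcal A}m_i\re\big(\overline{z_{k,i}}\,H_i(\jj k\Omega)\,\pi_{ik}\big)=0,\qquad k=1,\dots,N,
\end{equation}
with $m_i=1$ at generators. In the limit $\delta_0,\delta_{\mathcal G},\delta_{\mathcal L}\to0$, they are solved by equal load weights with sum $1$, by (\ref{bal0}). The load columns then equal $\re c^i$ and span $\R^N$. So we can fix $\delta_0$ and then $\delta_{\mathcal G}$ such that, for all small $\delta_{\mathcal L}$, (\ref{bal}) has a positive solution bounded away from zero. We also take the $\delta_i$ so small that $u^\circ_i$ crosses $\vartheta_i$ transversally.

Put $\hat y_k=(m_iH_i(\jj k\Omega)\pi_{ik})_i$, with zero entries outside $\mathcal A$. Let $Q_k$ project on the $k$-th eigenplane of $L_0$. Define a real matrix $L_1$ by
\begin{equation}\label{L1}
L_1z_k=-\jj Q_k\hat y_k,\qquad k=1,\dots,N,
\end{equation}
and by $L_1=0$ on the orthogonal complement of these planes. This is possible because $\re z_k,\im z_k$ form a basis of the $k$-th plane. The matrix $L_1$ commutes with $L_0$. It is symmetric exactly when each $\overline{z_k}^TL_1z_k$ is real, and this is condition (\ref{bal}).

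For small $\varepsilon>0$, take the network with Laplacian $L=L_0+\varepsilon L_1$. For $i\in\mathcal A$, set
\[
w_i=\frac1{\varepsilon m_i\kappa_i},\qquad\underline p_i^C=\frac{\vartheta_i}{w_i}<0,\qquad p_i^D=-\underline p_i^C-\varepsilon m_i.
\]
Impose no inter-area constraints. Take the upper control limits on $\mathcal A$, the line limits and the caps wide enough to be inactive near the reference motion $e^{\jj L_0t}z^\circ$. With such limits, $p^C=-p^D$ with zero flows is feasible.

Near the reference motion, $p^C+p^D=\varepsilon\varphi(u)$, where $\varphi_i(u_i)=m_i\big(\kappa_i(u_i-\vartheta_i)_+-1\big)$ on $\mathcal A$ and $\varphi_i=0$ elsewhere. With $\overline\mu=\underline\mu=0$ and $z=u-\jj\eta$, the controller becomes
\begin{equation}\label{weak}
\dot z=\jj L_0z+\varepsilon\big(\jj L_1z-\varphi(\re z)-C_0\xi\big),\qquad\dot\xi=A_0\xi+B_0\varphi(\re z).
\end{equation}
Here $\varepsilon\xi$ is the deviation of the turbine and model states from rest at the input $-p^D$. The stable system $(A_0,B_0,C_0)$ realizes $\operatorname{diag}(H_i-1)$.

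\emph{Step 4: the averaged system.} The averaged vector field of (\ref{weak}) is
\[
V(z)=\jj L_1z-\frac1\Theta\int_0^\Theta e^{-\jj L_0t}y^z(t)\,dt,\qquad y_i^z=\varphi_i(u_i^z)+d_i*\varphi_i(u_i^z).
\]
The function $y^{z^\circ}$ is $P$-periodic, with mean zero and Fourier coefficients $\hat y_k$. Hence $V(z^\circ)=\sum_k(\jj L_1z_k-Q_k\hat y_k)=0$ by (\ref{L1}). Since $\jj L_1$ is skew,
\[
-\langle\zeta,DV(z^\circ)\zeta\rangle=\frac1\Theta\sum_{\text{loads }i}m_i\kappa_i\int_{\{t\in[0,\Theta]:\,u_i^\circ>\vartheta_i\}}(u_i^\zeta)^2\,dt+O(|\zeta|^2).
\]
The last term comes from the generators and does not depend on $\delta_{\mathcal L}$.

Each load pulse has mean $1$, so the set of integration has measure at least $\Theta/(\kappa_i\delta_{\mathcal L})$. This set consists of equal intervals that shrink to the points $t_i'+lP$. By (\ref{obs}), the sum is at least a fixed positive multiple of $|\zeta|^2/\delta_{\mathcal L}$ for $\zeta\in\Sigma$ and small $\delta_{\mathcal L}$. Let $\Pi$ be the orthogonal projection on $\Sigma$. We fix $\delta_{\mathcal L}$ so small that $\Pi DV(z^\circ)|_\Sigma$ has negative definite symmetric part. It is then Hurwitz.

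\emph{Step 5: the periodic orbit.} This is the classical averaging argument \cite{SVM}. We give it because $\varphi$ has corners. Solutions near the reference motion cross the corners transversally, hence at finitely many times. By dominated convergence in the variational equation, they are $C^1$ functions of time, initial data and $\varepsilon$. The same holds for the integral $\mathcal I$ in the variation of constants formula $z(t)=e^{\jj L_0t}(z+\varepsilon\mathcal I(t))$.

Start at $z\in z^\circ+\Sigma$. At time $\Theta+\varepsilon\tau$ the solution equals $z+\varepsilon X$, where
\[
X=\frac{e^{\jj\varepsilon\tau L_0}-I}{\varepsilon}\,z+e^{\jj\varepsilon\tau L_0}\mathcal I(\Theta+\varepsilon\tau).
\]
At $\varepsilon=0$ this is $\tau\jj L_0z+\mathcal I(\Theta)$. By the implicit function theorem, the condition $X\in\Sigma$ determines $\tau$. We obtain a return map $(z,\xi)\mapsto(z+\varepsilon X,Y)$, with $X,Y$ of class $C^1$ in $(z,\xi,\varepsilon)$.

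At $\varepsilon=0$ we have $Y_\xi=e^{A_0\Theta}$, and the equation $Y=\xi$ selects the periodic motion of $\xi$. For this motion $\mathcal I(\Theta)=\Theta V(z)$. So after elimination of $\xi$, the function $X$ vanishes at $z^\circ$, and its derivative there is
\begin{equation}\label{schur}
X_z+X_\xi(I-Y_\xi)^{-1}Y_z=\Theta\,\Pi DV(z^\circ)|_\Sigma.
\end{equation}
The implicit function theorem gives a fixed point of the return map for small $\varepsilon>0$.

Each eigenvalue $\lambda$ of the linearized return map is close either to the spectrum of $e^{A_0\Theta}$ or to $1$. In the second case, $(\lambda-1)/\varepsilon$ is an eigenvalue of $X_z+X_\xi(\lambda I-Y_\xi)^{-1}Y_z$, which tends to the Hurwitz matrix (\ref{schur}). In both cases $|\lambda|<1$. Thus (\ref{weak}) has an orbitally exponentially stable periodic solution near the reference motion. On it, the control of each load is nonconstant.

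Small initial values of $\overline\mu,\underline\mu$ vanish after a short time, and adding a multiple of $\one$ to $\eta$ only translates the orbit. So the orbit and its translates attract an open subset of the state space. Finally, $\omega\to0$ would imply $\nabla_hp\to0$, and then $\nabla_hp^C_{\mathcal L}\to0$, for every $h$ by (\ref{phys}). This is false for solutions that approach the orbit.
\end{proof}

\section{Numerical values of the tolerance}\label{num}
Write $F_\nu=F_\nu^\alpha$ for $F_G^\alpha$ with $G=(1+s)^{-\nu}$. The impulse response of this $G$ is $g_\nu(t)=t^{\nu-1}e^{-t}/(\nu-1)!$.

\begin{lem}\label{one}
The set $\F_\nu(r)$ is tolerated if and only if, for some $\alpha\in(0,2)$,
\[
|F_\nu^\alpha(t)-F_\nu^\alpha(s)|\le1\qquad\text{whenever }0<s\le t\le rs.
\]
\end{lem}
\begin{proof}
Apply Theorem \ref{main}. Pairs with $T_1=\dots=T_\nu$ and $\tilde T_1=\dots=\tilde T_\nu$ give necessity. By (\ref{fey}), $F_G^\alpha(t)=\mathbb E\,F_\nu(t/T_\theta)$. This gives sufficiency, since $0<F_\nu(t)<1$ for $t<0$.
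\end{proof}

For $t>0$, substitution gives $F_\nu(t)=t\int_0^\infty\Delta_{ty}g_\nu(t)\,y^{-1-\alpha}dy$. Taylor expansion for $y<1$, and differentiation in $t$, give respectively
\begin{gather}
F_\nu(t)=\sum_{k=0,2,4,\dots}\frac{2t^{k+1}g_\nu^{(k)}(t)}{k!\,(k-\alpha)}+\int_{2t}^\infty\frac{g_\nu(s)\,ds}{(s/t-1)^{1+\alpha}},\label{ser}\\
tF_\nu'(t)=t^{1+\alpha}\Lambda^\alpha\big[(tg_\nu)'\big](t)=\nu\big(F_\nu(t)-F_{\nu+1}(t)\big).\label{der}
\end{gather}

\subsection{Turbine and governor}
\begin{theorem}\label{two}
$1.25<r_2<1.26$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Since $4.03/3.2<1.26$, it suffices to show that $F_2(4.03)-F_2(3.2)>1$ for every $\alpha$. The terms of (\ref{ser}) are $b_k(t)/(k-\alpha)$, where $b_k(t)=2e^{-t}t^{k+1}(t-k)/k!$. To five decimals:
\begin{center}\small
\begin{tabular}{c|rrrrrr}
$k$&0&2&4&6&8&10\\\hline
$b_k(3.2)$&$0.83481$&$1.60284$&$-0.91184$&$-1.08934$&$-0.34147$&$-0.05504$\\
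$b_k(4.03)$&$0.57734$&$2.36159$&$0.04723$&$-1.67916$&$-0.98138$&$-0.26631$
\end{tabular}
\end{center}
For $k\ge12$ we have $b_k(3.2)<0$, and the sum of the $|b_k(4.03)|$ is below $0.05$. So these terms contribute more than $-0.005$. The integrand in (\ref{ser}) increases with $t$ and is at most $g_2(s)$. So the integrals contribute at least $-\int_{6.4}^{8.06}se^{-s}ds>-0.01$. The difference therefore exceeds $\Xi(\alpha)-0.015$, where
\[
\Xi(\alpha)=\frac{0.2574}\alpha+\frac{0.7587}{2-\alpha}+\frac{0.959}{4-\alpha}-\frac{0.59}{6-\alpha}-\frac{0.64}{8-\alpha}-\frac{0.212}{10-\alpha}.
\]
On $(0,2)$ the second derivative of the third term dominates those of the last three together, so $\Xi$ is convex. We have $\Xi(0.71)>1.02$ and $|\Xi'(0.71)|<0.002$. Hence $\Xi>1.017$ on $(0,2)$, as required.

\emph{Lower bound.} Take $\alpha=3/4$, and put $x=t-7/4$, $t_0=29/8$ and $Z_0=23548/5265=4.4725\ldots$ We show that $Z=tF_2'$ satisfies $|Z|\le Z_0$. Then Lemma \ref{one} gives $r_2\ge e^{1/Z_0}>1.25$.

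Differentiation of (\ref{ser}) gives $tF_1'=t-xF_1$. Together with (\ref{der}), this yields
\begin{equation}\label{Z}
Z=(\tfrac74-x^2)F_1+tx,\qquad t(\tfrac74-x^2)Z'=\tfrac72t^2-\mathcal N(t)Z,
\end{equation}
where $\mathcal N(t)=(t-\frac14)(t-\frac74)(\frac{21}4-t)$.

We first bound $F_1$. Only the term $k=0$ of (\ref{ser}) is negative, so $F_1\ge-8/(3e)>-1$. At $t_0$, the sum of $t_0^k/(k!(k-\frac34))$ over even $k$ is
\[
-1.33333+5.25625+2.21380+0.60028+0.10200+0.01167+0.00096+\cdots,
\]
and lies in $(6.851,6.852)$. It is multiplied by $2t_0e^{-t_0}=0.1932\ldots$, and the integral in (\ref{ser}) is below $0.001$. So $1.32<F_1(t_0)<1.33$, and (\ref{Z}) gives $Z(t_0)<4.467<Z_0$.

For $t\le t_0$ we have $F_1'>0$ wherever $F_1=1.33$, so $F_1<1.33$ on $(0,t_0]$. On $[t_0,4.5]$ we have $F_1'<0.32$ wherever $F_1\ge1.33$. For $t\ge4.5$ we have $F_1'<0$ wherever $F_1=1.64$. Consequently
\begin{equation}\label{F1}
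-1<F_1^{3/4}(t)<1.64\qquad\text{for all }t\ne0.
\end{equation}
We now bound $Z$ in three steps.
\begin{enumerate}
\item For $t\le11/4$, the bound $|F_1|<1.33$ and (\ref{Z}) give $|Z|<4.1$.
\item The function $\frac72t^2-Z_0\mathcal N(t)$ is convex for $t\ge11/4$, negative at $11/4$ and zero at $t_0$. So it is negative on $[11/4,t_0)$ and positive for $t>t_0$. By (\ref{Z}), $Z<Z_0$ at every critical point in $(11/4,t_0)$, and this also holds at both ends. For $t>t_0$, (\ref{Z}) gives $Z'<0$ wherever $Z=Z_0$. Hence $Z<Z_0$ everywhere.
\item Let $11/4\le t\le13/2$. If $x^2\le7/4$, then $Z>0$ by (\ref{F1}). Otherwise $Z>2.87+1.75x-0.64x^2>-4$. For $t\ge13/2$, the ratio $-4\mathcal N(t)/t^2$ is increasing and exceeds $7/2$, so $Z'>0$ wherever $Z=-4$. Hence $Z>-4$ for $t\ge11/4$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Turbines of higher order}
\begin{theorem}
As $\nu\to\infty$,
\[
r_\nu=1+\frac{\sqrt{2\pi/e}+o(1)}{\nu\ln\nu}.
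\]
\end{theorem}
\begin{proof}
Put $t=\nu+\sqrt\nu\,x$ and $\chi_\nu(x)=x\sqrt\nu\,g_\nu(t)$, so that $(tg_\nu)'=-\chi_\nu(x)$. The density $\sqrt\nu\,g_\nu(\nu+\sqrt\nu\,x)$ has two-sided Laplace transform $e^{s\sqrt\nu}(1+s/\sqrt\nu)^{-\nu}$. On the lines $\re s=\pm1$, this tends to $e^{s^2/2}$ and is $O(|s|^{-6})$ uniformly in large $\nu$. By inversion, $\chi_\nu$ and its first three derivatives converge to those of $\chi(x)=xe^{-x^2/2}/\sqrt{2\pi}$, uniformly with weight $e^{|x|/2}$. Note that $\max|\chi|=\chi(1)=(2\pi e)^{-1/2}$.

By (\ref{der}),
\begin{equation}\label{asy0}
tF_\nu'(t)=-\nu^{1+\alpha/2}(1+x/\sqrt\nu)^{1+\alpha}\Lambda^\alpha\chi_\nu(x).
\end{equation}
Splitting the integral at $h=1$ gives $-\Lambda^\alpha\chi_\nu(x)=\frac2\alpha\chi_\nu(x)+O((1+|x|)^{-1-\alpha})$, uniformly for $\alpha\le1$. So, uniformly in $t>0$ and $\alpha\le1$,
\begin{equation}\label{asy}
tF_\nu'(t)=\frac2\alpha\,\nu^{1+\alpha/2}\big(\chi(x)+o(1)+O(\alpha)\big).
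\end{equation}
The minimum of $\frac2\alpha\nu^{\alpha/2}$ is $e\ln\nu$, attained at $\alpha=2/\ln\nu$. Put $K_\nu=\sqrt{e/(2\pi)}\,\nu\ln\nu$. For this $\alpha$ we get $\sup|tF_\nu'|\sim K_\nu$, and hence $\ln r_\nu\ge(1-o(1))/K_\nu$.

Conversely, fix $\delta>0$ and let $\ln r=(1+\delta)/K_\nu$. Suppose that the condition of Lemma \ref{one} holds along a subsequence of $\nu$, with exponents $\alpha\to\alpha_\infty\in[0,2]$. Let $s=\nu+\sqrt\nu$. On $[s,rs]$ we have $x\to1$ uniformly.

If $\alpha_\infty=0$, then (\ref{asy}) gives $tF'_\nu\ge(1-o(1))K_\nu$ on this interval. If $\alpha_\infty>0$, then $-(2-\alpha)\Lambda^\alpha\chi_\nu(x)$ tends to $-(2-\alpha_\infty)\Lambda^{\alpha_\infty}\chi(1)$, or to $-\chi''(1)$ when $\alpha_\infty=2$. These limits are positive, because $\chi$ has a nondegenerate global maximum at $1$. So $tF_\nu'/K_\nu\to\infty$ by (\ref{asy0}). In both cases $F_\nu(rs)-F_\nu(s)>1$ for large $\nu$, a contradiction.
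\end{proof}

\subsection{Other choices of the model}
The preceding limits apply to models of the same form as the turbine. The criterion also shows how to avoid them when bounds on the time constants are known.

\begin{theorem}\label{fix}
For every $\nu$ and $0<T_-\le T_+<\infty$, there is one response $\tilde G$ such that the set of all pairs $\big(\prod_{l=1}^\nu(1+T_ls)^{-1},\tilde G\big)$ with $T_l\in[T_-,T_+]$ is tolerated.
\end{theorem}
\begin{proof}
Take $\alpha=3/4$, and choose $m$ with $(3/2)^m>\sup|F_\nu|$. Put $\gamma_k=(3/2)^k$ for $0\le k\le m$ and $\gamma_{m+1}=\gamma_m+1$. Continue with decreasing terms, with successive ratios at least $2/3$, down to $\gamma_{m'}=1$. Define
\[
\tilde G(s)=-\sum_{1\le k\le m',\ k\ne m+1}\frac{\gamma_k-\gamma_{k-1}}{1+\lambda^{k-m-1}s},\qquad\lambda>1.
\]
Then $\tilde G(0)=1$. Given $t\ne0$, choose $k\in\{1,\dots,m'\}$ with $\lambda^{k-m-1}$ closest to $|t|$ on the logarithmic scale. By Lemma \ref{ker} and (\ref{fey}), as $\lambda\to\infty$,
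\[
1+F_G^\alpha(t)-F^\alpha_{\tilde G}(t)=\gamma_{k-1}+(\gamma_k-\gamma_{k-1})\theta+o(1),
\]
uniformly in $t$ and $G$. Here $\theta$ is a value of $F_G^\alpha$ if $k=m+1$, and a value of $F_1$ otherwise. The main term is bounded below by a positive constant, by the choice of $m$ and by (\ref{F1}). So (\ref{cond}) holds for large $\lambda$.
\end{proof}

\section{Conclusion}\label{conc}
For scale invariant uncertainty in linear turbine models, inequality (\ref{cond}) is necessary and sufficient for disturbance based unified control to converge on every linearized network. The sufficient part covers control limits, congestion management, inter-area flows and infeasible cases. With a second order turbine and governor, the tolerated error is between $25\%$ and $26\%$. With $\nu$ lags it is of order $1/(\nu\ln\nu)$, so no fixed relative accuracy is enough for all orders. A model with additional fast and slow poles removes this restriction on any known range of time constants, although Theorem \ref{fix} gives no bound on the settling time.

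The oscillating networks are dense and specially tuned, and we have not bounded their size. A particular grid may tolerate larger errors. The exact tolerance for sparse networks, for control by generators only, and for nonlinear line flows remains open.

\begin{thebibliography}{99}
\bibitem{ZMLB} C. Zhao, E. Mallada, S. Low, J. Bialek, A unified framework for frequency control and congestion management, {\it Power Systems Computation Conference}, 2016.
\bibitem{MZL} E. Mallada, C. Zhao, S. Low, Optimal load-side control for frequency regulation in smart grids, {\it IEEE Transactions on Automatic Control}, vol. 62, no. 12, 2017.
\bibitem{KCBL} O. O. Khamisov, T. S. Chernova, J. W. Bialek, S. H. Low, Corrective control: stability analysis of Unified Controller combining frequency control and congestion management, arXiv:1806.10303, 2018.
\bibitem{KBD} O. O. Khamisov, J. Bialek, A. Dymarsky, Stability of Disturbance Based Unified Control, arXiv:1811.12320, 2018.
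\bibitem{K} O. O. Khamisov, {\it Optimization of Frequency Control in Power Systems}, doctoral thesis, Skolkovo Institute of Science and Technology, 2020.
\bibitem{KMDL} A. Kasis, N. Monshizadeh, E. Devane, I. Lestas, Stability and optimality of distributed secondary frequency control schemes in power networks, arXiv:1703.00532, 2017.
\bibitem{SP} J. W. Simpson-Porco, On stability of distributed-averaging proportional-integral frequency control in power systems, arXiv:2003.04461, 2020.
\bibitem{ZF} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, {\it SIAM Journal on Control}, vol. 6, no. 1, pp. 89--108, 1968.
\bibitem{CTH} J. Carrasco, M. C. Turner, W. P. Heath, Zames--Falb multipliers for absolute stability: from O'Shea's contribution to convex searches, {\it European Journal of Control}, vol. 28, pp. 1--19, 2016.
\bibitem{VL} B. Van Scoy, L. Lessard, Absolute stability via lifting and interpolation, arXiv:2209.06412, 2022.
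\bibitem{SC} P. Seiler, J. Carrasco, Construction of periodic counterexamples to the discrete-time Kalman conjecture, {\it IEEE Control Systems Letters}, vol. 5, no. 4, pp. 1291--1296, 2021.
\bibitem{KS} A. Kharitenko, C. W. Scherer, On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities, {\it IEEE Transactions on Automatic Control}, vol. 69, no. 7, pp. 4851--4858, 2024.
\bibitem{Kh} A. Kharitenko, Existence of stable Lur'e systems for which the O'Shea--Zames--Falb stability test fails, arXiv:2607.23599, 2026.
\bibitem{Br} H. Br\'ezis, {\it Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{SVM} J. A. Sanders, F. Verhulst, J. Murdock, {\it Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed., Springer, 2007.
\end{thebibliography}
\end{document}
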